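\documentclass[12pt,letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]

\begin{document}

\title{Infinitely Many Efficiency Bounds for Cluster Sizes in High Dimensional Mixtures of Single-index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how accurately the cluster sizes in a normal mixture of single-index models can be estimated when the number $p$ of predictors grows with the sample size $n$. The predictors are standard normal, and there is a fixed number of nondegenerate components with uniformly separated means. The proportion, mean and variance functions have $s\ge2$ bounded derivatives and are not all constant. Put $p_{n,r}=n^{1-1/(rs)}\log n$. We prove that the local asymptotic minimax variance equals the known-index bound $V_1$ when $p\ll p_{n,2}$, and equals an explicit constant $V_r$ when $p_{n,r}\ll p\ll p_{n,r+1}$, for every $r\ge2$. These constants increase to infinity, and generically every increase is strict. Consequently, locally uniform root-$n$ estimation is possible if and only if $\limsup\log p/\log n<1$. The lower bound comes from an example in which rapid oscillations of the mean and variance functions act as an additional latent variable. We also construct an estimator that attains the bound in each of these ranges.
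\end{abstract}

\section{Introduction}

A finite mixture of regressions describes a population made of subgroups, each with its own relationship between a response and the predictors. One of the first quantities reported in such an analysis is the size of each subgroup. Much work has gone into removing parametric assumptions from these models. \citet{young2010} and \citet{huang2012} let the proportions vary smoothly with a predictor, and \citet{huang2013} did the same for the means and variances. See \citet{xiang2019} for a review.

To accommodate many predictors, \citet{xiang2017} introduced the \emph{mixture of single-index models} (MSIM)
\begin{equation}
Y|_{\bx}\sim\sum_{j=1}^k\pi_j(\balpha^T\bx)\,\phi\{y\,|\,m_j(\balpha^T\bx),v_j(\balpha^T\bx)\},
\label{model}
\end{equation}
where $\bx\in\R^p$, $\phi(y|m,v)$ is the $N(m,v)$ density, and the functions $\pi_j,m_j,v_j$ are unknown. For fixed $p$, they found that these functions can be estimated as well as if $\balpha$ were given, and they suggested extending the model to diverging $p$. Efficient estimation in a related model with class-specific indices has since been studied by \citet{teng2026}. For one component, \citet{gaiffas2007} and \citet{lanteri2022} obtained univariate rates for the regression function in fixed dimension. When $p$ is proportional to $n$, \citet{sawaya2024} showed that an estimated index behaves like a predictor with normal measurement error, and they recovered a monotone link at a logarithmic rate by deconvolution. We know of no efficiency bound for model (\ref{model}) with diverging $p$.

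In this article, we ask how far the absence of a cost for the unknown index extends. We answer the question, with exact constants, for the \emph{cluster sizes} $E\pi_j(\balpha^T\bx)$. Suppose that $\bx$ is standard normal, that the component means are uniformly separated, and that the proportions and variances are bounded away from zero. Suppose also that the functions have $s\ge2$ bounded derivatives and are not all constant. Then the best asymptotic variance is a staircase in the dimension, with steps at
\begin{equation}
p_{n,r}=n^{1-1/(rs)}\log n,\qquad r=2,3,\ldots.
\label{steps}
\end{equation}
For $s=2$, the unknown index costs nothing below $n^{3/4}\log n$. Above that point the root-$n$ rate survives, but the variance generically jumps. It jumps again at $n^{5/6}\log n$, at $n^{7/8}\log n$, and so on without bound. We do not treat the windows in which $p$ has exactly the order of some $p_{n,r}$.

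It is well known that semiparametric information bounds may be unattainable \citep{ritov1990}. In the familiar examples there is one threshold, beyond which the rate deteriorates \citep{robins2009}. Here there are infinitely many thresholds, and the rate is the same on both sides of each.

Several ingredients come from earlier work. That a rough mean can imitate extra noise is the idea behind the lower bound of \citet{wang2008}. Our influence functions are orthogonal to higher order derivatives of the density, as in \citet{waterman1996}, \citet{mackey2018} and \citet{bonhomme2024}. The correction for the error in the index follows the deconvolution viewpoint of \citet{fan1993} and \citet{sawaya2024}. Our contribution is to identify the order of orthogonality that each dimension requires, and to prove that no estimator can avoid its cost in variance.

Section \ref{sec:model} defines the bounds and gives an estimator that attains them. Section \ref{sec:lower} presents the oscillating example and the minimax results. Two illustrations are in Section \ref{sec:ex}, and Section \ref{sec:disc} lists the limitations. All proofs are collected in the supplemental material at the end.

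\section{Cluster Sizes in Mixtures of Single-index Models}
\label{sec:model}

\subsection{Model Definition and Information Bounds}

Let $(\bx_i,Y_i)$, $i=1,\ldots,n$, be independent observations from (\ref{model}), where $k\ge2$ is fixed and known. Write
\[
\vt=(\pi_1,\ldots,\pi_{k-1},m_1,\ldots,m_k,v_1,\ldots,v_k),\qquad f(y;\vt)=\sum_{j=1}^k\pi_j\phi(y|m_j,v_j),
\]
with $\pi_k=1-\sum_{j<k}\pi_j$. Let $\Omega\subset\R^{3k-1}$ be the open convex set on which all $\pi_j>0$, all $v_j>0$, and $m_1<\cdots<m_k$. The model is specified by $\balpha$ and a curve $\btheta:\R\to\Omega$, and $Y$ has conditional density $f(y;\btheta(Z))$, where $Z=\balpha^T\bx$.

Put $\|g\|_{(s)}=\max_{0\le l\le s}\sup_z\|g^{(l)}(z)\|$. We fix an integer $s\ge2$, a number $L>0$ and a compact convex set $\cK\subset\Omega$, and use the following conditions.
\begin{enumerate}[(C1)]
\item $\bx\sim N(0,I_p)$ and $\|\balpha\|=1$, where $p\ge2$ may depend on $n$.
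\item $\btheta$ takes values in $\cK$, has $s$ continuous derivatives, and $\|\btheta\|_{(s)}\le L$.
\item $\max_{|z|\le L}\|\btheta(z)-\btheta(0)\|\ge1/L$.
\end{enumerate}
Condition (C1) is assumed throughout. Let $\Theta$ be the set of curves satisfying (C2) and (C3).

Fix numbers $c_1,\ldots,c_k$, not all equal. The target is
\[
\tau(\btheta)=\sum_{j=1}^kc_jE\pi_j(Z).
\]
The size of one cluster is obtained by taking one $c_j$ equal to one and the others zero. The pairs $(\balpha,\btheta)$ and $(-\balpha,\btheta(-\,\cdot))$ give the same distribution and the same $\tau$, so no sign convention is needed.

For $\vt\in\Omega$, let $\phi_{j,l}(y)=\partial_m^l\phi(y|m,v_j)|_{m=m_j}$, and put
\[
\chi_{j,0}=c_j-\sum_ic_i\pi_i,\qquad \chi_{j,l}=0\quad(l\ge1).
\]
For an integer $r\ge1$, let the indices range over $1\le j\le k$ and $0\le l\le2r$. The matrix $\mathcal I_r(\vt)$ with entries $\int\phi_{j,l}\phi_{j',l'}/f\,dy$ is positive definite by Lemma \ref{lem:basic}. Define
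\begin{equation}
w=\mathcal I_r^{-1}\chi,\qquad
\psi_r(y;\vt)=\frac{\sum_{j,l}w_{j,l}\phi_{j,l}(y)}{f(y;\vt)},\qquad
\cV_r(\vt)=\chi^T\mathcal I_r^{-1}\chi .
\label{psi}
\end{equation}
By projection in $L^2(f)$, $\psi_r$ minimizes $\int\psi^2f\,dy$ subject to
\begin{equation}
\int\psi\,\phi_{j,l}\,dy=\chi_{j,l},\qquad 1\le j\le k,\quad 0\le l\le2r,
\label{constraints}
\end{equation}
and the minimum is $\cV_r(\vt)$. The constraints with $l=0$ give $\int\psi_rf\,dy=0$, and hence
\begin{equation}
\sum_jw_{j,0}=0,\qquad \sum_jc_jw_{j,0}=\cV_r(\vt).
\label{w}
\end{equation}
The \emph{information bound of order $r$} is
\[
V_r(\btheta)=E\,\cV_r(\btheta(Z)).
\]
Since $\partial_v\phi=\partial_m^2\phi/2$, the case $r=1$ uses exactly the scores of the proportions, means and variances. It is the usual semiparametric bound when the distribution of $Z$ is known.

\begin{thm}
\label{thm:bounds}
\begin{enumerate}[(a)]
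\item For every $\vt\in\Omega$, $0<\cV_1(\vt)\le\cV_2(\vt)\le\cdots$ and $\cV_r(\vt)\to\infty$. Hence $V_r(\btheta)\uparrow\infty$ for every $\btheta\in\Theta$.
\item Let $v_j=\sigma^2$ and $m_j=m+j\Delta\sigma$. For each $r$ there is an integer $N_r$ with $2kr+1\le N_r\le2kr+k-1$ such that $\cV_r(\vt)\asymp\Delta^{-2N_r}$ as $\Delta\downarrow0$. This holds uniformly in $m$, $\sigma$ and proportions bounded away from zero.
\item There is a Lebesgue null set $\mathcal N\subset\Omega$ such that $V_1(\btheta)<V_2(\btheta)<\cdots$ whenever $\btheta\in\Theta$ takes at least one value outside $\mathcal N$.
\end{enumerate}
\end{thm}

\subsection{Estimation Procedure}

A correction based on $\psi_r$ has a bias of order $r+1$ in the error of the fitted curve. It is not enough to evaluate it at an estimated index, since the error in the index would enter that bias. We therefore estimate the size of the index error and deconvolve the correction itself.

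Let $H_l$ be the orthonormal Hermite polynomials, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(N(0,1))$. Let $K$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$, and put $K_h(z)=K(z/h)/h$. By Lemma \ref{lem:basic}, there is a finite vector $S(y)$ of sines and cosines for which $M(\vt)=\int S(y)f(y;\vt)\,dy$ satisfies
\begin{equation}
\|\vt-\vt'\|\le C\|M(\vt)-M(\vt')\|,\qquad \vt,\vt'\in\cK.
\label{inverse}
\end{equation}
Fix $r\ge1$ with $p/p_{n,r+1}\to0$. Set $\beta=1/\{s(r+1)\}\le1/4$ and
\[
\ell_n=\min\{\log n,(p_{n,r+1}/p)^{1/5}\},\quad n_0=\lfloor n/\ell_n\rfloor,\quad h=n^{-\beta/2}/\ell_n,\quad J=\lceil\ell_n^3n^\beta\rceil .
\]
Let $\Pi$ be the projection on $H_0,\ldots,H_J$. Split the data into four subsamples of size $n_0$ and a fifth of size $n_1=n-4n_0$.

\begin{alg}
\label{alg}
Estimator of order $r$.
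\begin{description}
\item[Step 1:] On the first subsample, let $\hat G(u,\bb)$ be $e^{\|\bb\|^2/2}$ times the average of $\exp(\mathrm{i}uY_i+\mathrm{i}\bb^T\bx_i)$. Find a unit vector $\ba$ minimizing
\[
\sup_{|u|\le1,\ \|\bb\|\le2}|\hat G(u,\bb)-\hat G(u,\ba\ba^T\bb)|.
\]
Do this after multiplying the predictors by an independent uniformly distributed orthogonal matrix, and transform the answer back. Call the result $\hat\balpha_1$. Obtain $\hat\balpha_2$ and $\hat\balpha_3$ independently in the same way from the next two subsamples.

\item[Step 2:] Let $\hat\rho^2$ be $(\hat\balpha_1^T\hat\balpha_2)(\hat\balpha_1^T\hat\balpha_3)/(\hat\balpha_2^T\hat\balpha_3)$ truncated to $[1/2,1]$, or one if the ratio is undefined. Put $\hat t=-\frac12\log\hat\rho^2$, $U_i=\hat\balpha_1^T\bx_i$, and
\[
Dg=\sum_{l=0}^Je^{l\hat t}\langle g,H_l\rangle H_l .
\]

\item[Step 3:] Divide the fourth subsample into $2\lceil\log n\rceil+1$ nearly equal blocks. For each block $\mathcal B$, compute
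\[
\hat\mu_{\mathcal B}=\sum_{l=0}^Je^{l\hat t}\Big\{\frac1{|\mathcal B|}\sum_{i\in\mathcal B}S(Y_i)H_l(U_i)\Big\}H_l .
\]
Choose $\tilde\btheta\in\Theta$ to minimize $\operatorname{median}_{\mathcal B}\|\hat\mu_{\mathcal B}-\Pi(M\circ\tilde\btheta)\|_2$ to within $1/n$, and put $\hat\btheta=K_h*\tilde\btheta$.

\item[Step 4:] Let $g_y(z)=\psi_r(y;\hat\btheta(z))$. Summing over the fifth subsample, compute
\[
\tilde\tau=\tau(\hat\btheta)+\frac1{n_1}\sum_i(Dg_{Y_i})(U_i).
\]
The estimate $\hat\tau_r$ is $\tilde\tau$ truncated to $[\min_jc_j,\max_jc_j]$.
\end{description}
\end{alg}

Step 2 is Spearman's formula for a loading in a one-factor model, and Step 3 uses the median-of-means device of \citet{nemirovsky1983}. The curve $\tilde\btheta$ can be selected from a countable subset of $\Theta$ that is dense for locally uniform convergence. For large $n$, $\hat\btheta$ always takes values in a fixed compact subset of $\Omega$, so Step 4 is well defined.

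\subsection{Asymptotic Properties}

\begin{thm}
\label{thm:upper}
Assume (C1), and let $r\ge1$ and $p/p_{n,r+1}\to0$. Then, uniformly over $\balpha$ and $\btheta\in\Theta$,
\begin{equation}
nE\Big\{\hat\tau_r-\tau(\btheta)-\frac1n\sum_{i=1}^n\psi_r(Y_i;\btheta(Z_i))\Big\}^2\to0 .
\label{expansion}
\end{equation}
In particular, $nE\{\hat\tau_r-\tau(\btheta)\}^2-V_r(\btheta)\to0$ uniformly, and
\[
\sqrt n\{\hat\tau_r-\tau(\btheta)\}\overset{D}{\to}N\{0,V_r(\btheta)\}.
\]
If $\balpha$ is known, the same conclusions hold for every $p$ on taking $\hat\balpha_1=\balpha$, $\hat t=0$ and $\ell_n=\log n$.
\end{thm}

A larger $r$ thus tolerates more predictors, at the price of a larger variance. The next section shows that the price must be paid in full.

\section{Lower Bounds from Oscillating Components}
\label{sec:lower}

\subsection{Model Construction}

Replace a variance function $v_1(z)$ by $v_1(z)+2a\cos(2\pi\omega z)$. The new function remains smooth of order $s$ if $a\omega^s$ is small. If the index is not known well enough to locate the phase $\omega Z$, we expect the phase to act as an unobserved uniform variable. The first component would then appear to have density $\phi_{1,0}+a^2\phi_{1,4}/4+\cdots$. The function $\phi_{1,4}$ is not a tangent direction of model (\ref{model}), but it matters as soon as $a^2\gg n^{-1/2}$. The following theorem justifies this averaging.

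\begin{thm}
\label{thm:average}
Assume (C1). Let $d\le p-1$ be integers with $n^\eta\le d\le n^{1-\eta}$ for a fixed $\eta>0$, and let $\omega>0$ satisfy $d\omega^2/(n\log n)\to\infty$. There is a prior for $\balpha$, on unit vectors with positive first coordinate and at most $d+1$ nonzero coordinates, with the following property.

Let $\vt(z,\xi)$, which may depend on $n$, be smooth, have period one in $\xi$, and take values in a fixed compact subset of $\Omega$. Assume that each of its partial derivatives, and also $\omega\,\partial_\xi\vt$, is bounded uniformly in $(n,z,\xi)$. Put
\[
g(y|z)=f(y;\vt(z,\omega z)),\qquad \bar g(y|z)=\int_0^1f(y;\vt(z,\xi))\,d\xi .
\]
Draw $\balpha$ from the prior, and then draw $n$ observations with conditional density $g(y|\balpha^T\bx)$, or $n$ observations with conditional density $\bar g(y|\balpha^T\bx)$. The total variation distance between the two distributions of the sample is $O(1/n)$, uniformly over all $\vt$ obeying the same bounds.
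\end{thm}

\subsection{Minimax Properties}

Let $\btheta_0$ be a nonconstant curve with values in a compact subset of $\Omega$, whose derivatives up to order $s$ are bounded and uniformly continuous. Define the local minimax risk
\[
\cR_n(\varepsilon)=\inf_{\hat\tau}\ \sup_{\|\balpha\|=1}\ \sup_{\|\btheta-\btheta_0\|_{(s)}\le\varepsilon}nE\{\hat\tau-\tau(\btheta)\}^2 .
\]
The infimum is over all estimators, possibly randomized. We take $\varepsilon>0$ small enough that this neighborhood of $\btheta_0$ in $C^s$ lies in $\Theta$ for some $L$ and $\cK$.

\begin{thm}
\label{thm:lower}
Assume (C1). If $r\ge2$ and $p/p_{n,r}\to\infty$, then $\liminf_n\cR_n(\varepsilon)\ge V_r(\btheta_0)$. For $r=1$, the inequality holds for every $p$, even if $\balpha$ is known.
\end{thm}

Combining the upper and lower bounds gives the main result.

\begin{thm}
\label{thm:main}
Assume (C1), and let $\btheta_0$ and $\varepsilon$ be as above.
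\begin{enumerate}[(a)]
\item Let $r\ge1$. Suppose that $p/p_{n,r+1}\to0$ and, if $r\ge2$, that $p/p_{n,r}\to\infty$. Then
\[
\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\cR_n(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\cR_n(\varepsilon)=V_r(\btheta_0).
\]
\item If $\balpha$ is known, both limits equal $V_1(\btheta_0)$ for every sequence $p$.
\item The sequence $\cR_n(\varepsilon)$ is bounded if and only if $\limsup_n\log p/\log n<1$.
\end{enumerate}
\end{thm}

Part (a) covers $p=\lceil n^\gamma\rceil$ for every $0<\gamma<1$, with
\[
r=\max\Big\{1,\ \Big\lceil\frac1{s(1-\gamma)}\Big\rceil-1\Big\}.
\]
The loss of efficiency is not caused by weak identifiability. The component means stay uniformly separated in all the models used for the lower bound. Moreover, if all the functions in $\btheta_0$ are nonconstant, then for small $\varepsilon$ these models satisfy the identifiability conditions in Theorem 2.1 of \citet{xiang2017}.

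\section{Examples}
\label{sec:ex}

\emph{Example 1:} The trigonometric curves in the first simulation of \citet{xiang2017} have proportions in $[0.2,0.8]$, variances bounded away from zero, and means in $[2,4]$ and $[-1,1]$. After exchanging the labels, they form an admissible $\btheta_0$. If their uniform predictors are replaced by standard normal ones and $s=2$, the first two columns of Table \ref{tab} give the bound for either cluster size. By Theorem \ref{thm:bounds}(a), infinitely many of the steps are strict.

\medskip

\emph{Example 2:} Let $k=2$, $v_1(z)=v_2(z)=\sigma^2(z)$ and $m_2(z)-m_1(z)=\Delta\sigma(z)$ at $\btheta_0$. Theorem \ref{thm:bounds}(b) gives $V_r(\btheta_0)\asymp\Delta^{-(8r+2)}$ as $\Delta\downarrow0$, for each fixed $r$. Each step then multiplies the variance by a factor of order $\Delta^{-8}$. In particular, the first step alone can be arbitrarily large.

\begin{table}[htb]
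\centering
\caption{Local asymptotic minimax variance for $s=2$ and $p=\lceil n^\gamma\rceil$.}
\vskip 0.05in
\begin{tabular}{c|c|c}\hline
Dimension exponent & Variance & Order in Example 2\\ \hline
$0<\gamma\le3/4$ & $V_1$ & $\Delta^{-10}$\\
$3/4<\gamma\le5/6$ & $V_2$ & $\Delta^{-18}$\\
$5/6<\gamma\le7/8$ & $V_3$ & $\Delta^{-26}$\\
$7/8<\gamma\le9/10$ & $V_4$ & $\Delta^{-34}$\\
$\vdots$ & $\vdots$ & $\vdots$\\
$\gamma\ge1$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\label{tab}
\end{table}

\section{Discussion}
\label{sec:disc}

In this paper, we have found the efficiency bound for cluster sizes in the MSIM with normal predictors and separated means, outside the windows $p\asymp p_{n,r}$. The behavior inside those windows remains open, as does the exact rate when $p=n^{1-o(1)}$.

The lower bound carries over to any class of designs that contains the standard normal one. It also holds under a sparsity constraint, with $p$ replaced by the permitted number of nonzero coordinates. The upper bound uses normality of the predictors in an essential way and does not exploit sparsity. Algorithm \ref{alg} requires $s$, $L$ and $\cK$ to be known, and we do not claim that it runs in polynomial time. It would be useful to know whether an EM-type algorithm can attain $V_r$. Crossing mean functions, and the second model of \citet{xiang2017}, which has linear means, are not covered by our results.

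\appendix
\section{Supplemental Material: Proofs}

Throughout, $n$ is large and $C$ is a positive constant that may change from line to line. It never depends on $n$, $p$ or $\balpha$. In the proof of the upper bound, all constants and all $o(\cdot)$ terms are also uniform over $\btheta\in\Theta$.

\subsection{Preliminaries and Proof of Theorem \ref{thm:bounds}}

\begin{lem}
\label{lem:basic}
Let $\cK'\subset\Omega$ be compact and convex.
\begin{enumerate}[(a)]
\item The map $\vt\mapsto f(\cdot;\vt)$ and its derivative are injective on $\Omega$, and $\mathcal I_r$ is smooth and positive definite. On $\cK'$, $f$ and each of its $\vt$-derivatives are bounded by $Ce^{-y^2/C}$. The functions $\log f$ and $\psi_r$, and each of their $\vt$-derivatives, are bounded by $C(1+|y|)^C$.
\item For $\vt,\vt'\in\cK'$,
\[
\Big|\sum_jc_j\pi_j'+\int\psi_r(y;\vt')f(y;\vt)\,dy-\sum_jc_j\pi_j\Big|\le C\|\vt-\vt'\|^{r+1}.
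\]
\item There is a finite vector $S$ of sines and cosines satisfying (\ref{inverse}).
\end{enumerate}
\end{lem}

\begin{proof}
(a) A sum of nonzero polynomial multiples of distinct normal densities cannot vanish identically, because the term with the lexicographically largest $(v,m)$ dominates as $y\to\infty$. This gives both injectivity statements and positive definiteness. Each $\phi_{j,l}/f$, and each of its $\vt$-derivatives, is a polynomial in $y$ and the ratios $\phi_{i,0}/f\le1/\pi_i$, with coefficients smooth in $\vt$. The same is true of the derivatives of $\log f$, and $C^{-1}e^{-Cy^2}\le f\le Ce^{-y^2/C}$. Smoothness of $\mathcal I_r$ follows by dominated convergence, and the stated bounds follow.

(b) Let $\Gamma(m,v)=\int\psi_r(y;\vt')\phi(y|m,v)\,dy$. Then $\partial_m^i\partial_v^l\Gamma=2^{-l}\partial_m^{i+2l}\Gamma$. By (\ref{constraints}), this vanishes at $(m_j',v_j')$ when $1\le i+l\le r$. Taylor's formula gives
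\[
\Gamma(m_j,v_j)=c_j-\sum_ic_i\pi_i'+O(\|\vt-\vt'\|^{r+1}).
\]
Multiply by $\pi_j$ and sum over $j$.

(c) Let $\varphi(u;\vt)$ be the characteristic function of $f(\cdot;\vt)$, and enumerate the rationals as $u_1,u_2,\ldots$. If the claim fails, there are $\vt_N\ne\vt_N'$ in $\cK$ with
\[
\max_{l\le N}|\varphi(u_l;\vt_N)-\varphi(u_l;\vt_N')|\le\|\vt_N-\vt_N'\|/N .
\]
Pass to a subsequence along which both points and the direction of their difference converge. Distinct limits contradict injectivity of the map in (a). Equal limits contradict injectivity of its derivative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
(a) Positivity holds because $\chi\ne0$, and monotonicity holds because the constraints (\ref{constraints}) are nested. If $\cV_r(\vt)$ were bounded, a subsequence of $\psi_r$ would converge weakly in $L^2(f)$ to some $\psi$ satisfying (\ref{constraints}) for all $l$. Since $\psi\in L^2(\phi_{j,0})$, completeness of the Hermite polynomials would give $\psi=\chi_{j,0}$ almost everywhere, for every $j$. This is impossible because the $c_j$ are not all equal. The claim for $V_r$ follows by monotone convergence.

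(b) The minimization problem is invariant under location and scale changes of $y$, so take $m=0$ and $\sigma=1$. Let $Q(x)=\sum_iQ_ix^i$ be the polynomial of degree less than $k(2r+1)$ with $Q^{(l)}(j)=\chi_{j,l}$ for all $j\le k$ and $l\le2r$. Only its constant term depends on the proportions. It is nonconstant and $Q'$ has at least $2kr$ zeros, so its degree $N=N_r$ is in the stated range.

The function $\psi=\sum_iQ_i\Delta^{-i}\sqrt{i!}\,H_i$ satisfies $\int\psi(y)\phi(y|x,1)\,dy=Q(x/\Delta)$. It is therefore feasible, and $\cV_r\le C\Delta^{-2N}$. Conversely, let $\Gamma(x)=\int\psi_r(y)\phi(y|x,1)\,dy$. The difference $\Gamma(x)-Q(x/\Delta)$ has at least $N+1$ zeros in $[\Delta,k\Delta]$, counted with multiplicity. By Rolle's theorem, $\Gamma^{(N)}(x)=N!\,Q_N\Delta^{-N}$ at some point of this interval. The Cauchy--Schwarz inequality gives $|\Gamma^{(N)}(x)|^2\le C\cV_r$ there.

(c) Consider one of the $k!$ convex open subsets of $\Omega$ on which the variances have a fixed strict order. On this set $\mathcal I_r$ is real analytic. Indeed, in a small complex neighborhood of any point, the component with the largest variance dominates $f$ for all large real $|y|$, while $f$ stays away from zero for the remaining real $y$. The integrands are therefore holomorphic in $\vt$ and have an integrable bound.

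It follows that $\cV_{r+1}-\cV_r$ is analytic on each of these sets. By (b) and $N_{r+1}>N_r$, it is positive at some point with equal variances. Such a point is on the boundary of every one of the sets, so by continuity the difference does not vanish identically on any of them. Its zero set is thus null. Let $\mathcal N$ be the union of these zero sets over $r$. The conclusion follows from (a) and the continuity of $\btheta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lem}
\label{lem:index}
Let $t=-\log|\hat\balpha_1^T\balpha|$. With probability $1-O(n^{-2})$,
\[
t\le C(p+\log n)/n_0,\qquad |\hat t-t|\le C\sqrt p\,(\log n)^3/n .
\]
\end{lem}

\begin{proof}
Put $G(u,x)=e^{x^2/2}E\exp(\mathrm iuY+\mathrm ixZ)$. The part of $\bx$ orthogonal to $\balpha$ is independent of $(Y,Z)$, so $E\hat G(u,\bb)=G(u,\balpha^T\bb)$. Let
\[
\epsilon=\sup_{|u|\le1,\|\bb\|\le2}|\hat G(u,\bb)-G(u,\balpha^T\bb)|.
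\]
We use symmetrization and the contraction inequality \citep[Theorem 4.12]{ledoux1991}. The latter says that composition with a 1-Lipschitz function vanishing at zero at most doubles an expected absolute Rademacher supremum. Applied to $\sin$ and $\cos-1$, with independent signs $\varsigma_i$, it gives
\[
E\epsilon\le CE\Big\|n_0^{-1}\sum_i\varsigma_i(Y_i,\bx_i)\Big\|\le C(p/n_0)^{1/2}.
\]
One observation changes $\epsilon$ by at most $C/n_0$. By the bounded differences inequality, $\epsilon^2\le C(p+\log n)/n_0$ with probability at least $1-n^{-2}$.

The criterion in Step 1 is at most $2\epsilon$ at $\balpha$. Hence its minimizer $\ba$ satisfies
\[
|G(u,\balpha^T\bb)-G(u,\balpha^T\ba\,\ba^T\bb)|\le4\epsilon,\qquad |u|\le1,\ \|\bb\|\le2 .
\]
Suppose that $\kappa=\{1-(\ba^T\balpha)^2\}^{1/2}>0$, and take a unit vector $\be\perp\ba$ with $\be^T\balpha=\kappa$. Comparing $\bb=x\balpha$ with $\bb=x\balpha+x'\be$ gives $|G(u,x+\kappa x')-G(u,x)|\le8\epsilon$ for $|x|,|x'|\le1$. Summing at most $\lceil1/\kappa\rceil$ increments, we obtain
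\begin{equation}
\sup_{|u|,|x|\le1}|G(u,x)-G(u,0)|\le16\epsilon/\kappa .
\label{chain}
\end{equation}
The left side is bounded away from zero over $\Theta$. Otherwise, by the Arzel\`a--Ascoli theorem, it would vanish for a continuous $\cK$-valued curve satisfying (C3). The characteristic function of $(Y,Z)$, which is entire, would then factorize. So $Y$ and $Z$ would be independent, and the curve would be constant by Lemma \ref{lem:basic}(a), a contradiction. Thus (\ref{chain}) gives $\kappa\le C\epsilon$. This bound is uniform in $\balpha$, so the random rotation does not affect it.

Write $\hat\balpha_l=\rho_l\balpha+\kappa_l\be_l$, where $\kappa_l\ge0$ and $\be_l\perp\balpha$ is a unit vector. The random rotation makes the distribution of $\hat\balpha_l$ invariant under orthogonal maps fixing $\balpha$. The $\be_l$ can therefore be taken independent and uniform on the unit sphere of $\balpha^\perp$. For $l\ne l'$, we have $P(|\be_l^T\be_{l'}|>x)\le2e^{-(p-1)x^2/2}$. With probability $1-O(n^{-2})$, it follows that $\rho_l^2=1-o(1)$ and
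\[
|\hat\balpha_l^T\hat\balpha_{l'}-\rho_l\rho_{l'}|\le C\,\frac{p+\log n}{n_0}\Big(\frac{\log n}p\Big)^{1/2}\le C\frac{\sqrt p\,(\log n)^3}n .
\]
Substitution in Step 2 proves the lemma.
\end{proof}

All moments of $K$ of positive order vanish and $\int K=1$. Taylor's formula therefore gives, for each $l\ge1$,
\begin{equation}
\sup|K_h*g-g|\le C_lh^l\sup|g^{(l)}| .
\label{kernel}
\end{equation}
The next lemma shows that a smooth function of a smoothed curve has negligible Hermite coefficients beyond a constant multiple of $h^{-2}$.

\begin{lem}
\label{lem:tail}
Let $N\ge1$ be an integer, let $g$ be a vector function with $\|g\|_{(1)}\le C$, and let $F$ and its partial derivatives up to order $4N$ be bounded by one. If $0<h\le1$ and $J\ge4e^2N^2/h^2$, then $\|(I-\Pi)F(K_h*g)\|_2\le C_Nh^N$.
\end{lem}

\begin{proof}
Put $g_1=K_{\sqrt h}*g$ and $g_2=K_h*g-g_1$. Then $\|g_2(z)\|\le C\sqrt h$ and $\|g_1^{(l)}(z)\|\le C_lh^{-l/2}$. Uniformly in $z$,
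\[
F(g_1+g_2)=\sum_{|\nu|<2N}F^{(\nu)}(g_1)\,g_2^\nu/\nu!+O(h^N).
\]
The derivative of order $2N$ of $F^{(\nu)}(g_1)$ is $O(h^{-N})$. By (\ref{kernel}), replacing $F^{(\nu)}(g_1)$ by its convolution with $K_h$ costs $O(h^N)$. Call the resulting sum $g^*$.

Each term of $g^*$ is a product of at most $2N$ bounded functions with spectrum in $[-1/h,1/h]$. Bernstein's inequality states that $\sup|u'|\le b\sup|u|$ for a bounded function $u$ with spectrum in $[-b,b]$. Hence $\sup|g^{*(l)}|\le C_N(2N/h)^l$ for all $l$. Since $\langle g^*,H_l\rangle=Eg^{*(l)}(Z)/\sqrt{l!}$,
\[
\langle g^*,H_l\rangle^2\le C_N\Big(\frac{4eN^2}{h^2l}\Big)^l\le C_Ne^{-l},\qquad l>J .
\]
The sum over $l>J$ is $O(h^{2N})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition on the output of Steps 1 and 2, and suppose that the event in Lemma \ref{lem:index} occurs. Since $\Theta$ is closed under reflection, we may assume that $\hat\balpha_1^T\balpha=e^{-t}>0$. The choice of tuning constants gives $Jt\le C\log n/\ell_n+o(1)$, and therefore
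\begin{equation}
t=o(1),\qquad |\hat t-t|=o(n^{-1/2}),\qquad J|\hat t-t|\le1,\qquad e^{J\hat t}=n^{o(1)}.
\label{tuning}
\end{equation}
These relations are trivial in the known-index case, and the rest of the proof does not involve $p$.

For a new observation, $U=\hat\balpha_1^T\bx$ is standard normal. Given $(Y,Z)$, it has distribution $N(e^{-t}Z,1-e^{-2t})$. We shall use the standard Hermite identities
\begin{equation}
E\{H_l(U)|Y,Z\}=e^{-lt}H_l(Z),\qquad \sum_ll\langle g,H_l\rangle^2=\|g'\|_2^2 .
\label{hermite}
\end{equation}
Since $Jh^2\to\infty$, Lemma \ref{lem:tail} applies with $N=2/\beta$, for which $h^N\le1/n$. When applying it, we multiply $F$ by a fixed smooth cutoff equal to one on the relevant compact set, and rescale.

\medskip
\emph{The fitted curve.} Let $\mu=M\circ\btheta$, so that $\|\mu\|_{(s)}\le C$. By (\ref{hermite}), the $l$th coefficient of $\hat\mu_{\mathcal B}$ has mean $e^{l(\hat t-t)}\langle\mu,H_l\rangle$ and total variance at most $Ce^{2J\hat t}/|\mathcal B|$. Hence
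\[
E\|\hat\mu_{\mathcal B}-\Pi\mu\|_2^2\le CJ|\hat t-t|^2+CJe^{2J\hat t}(\log n)^2/n\le n^{-3/4+o(1)}.
\]
By Markov's inequality, each block has $\|\hat\mu_{\mathcal B}-\Pi\mu\|_2\le n^{-0.35}$ with probability at least $1-n^{-0.04}$. The blocks are independent, so a majority of them have this property with probability at least $1-n^{-2}$. Condition also on the fourth subsample, and suppose that this event occurs. Two majorities of the blocks must intersect, so the definition of $\tilde\btheta$ gives
\[
\|\Pi(M\circ\tilde\btheta-\mu)\|_2\le3n^{-0.35}.
\]

Let $\varphi$ be one coordinate of $M\circ\tilde\btheta-\mu$ and put $\varphi_h=K_h*\varphi$. Then $|\varphi_h|\le C$ and $|\varphi_h-\varphi|\le Ch^s$. Let $q$ be the even member of $\{r+1,r+2\}$, and let $X=E\varphi_h(Z)^q$. By H\"older's inequality, $2q-2\ge q$, and Lemma \ref{lem:tail},
\begin{align*}
X&=\langle\varphi_h-\varphi,\varphi_h^{q-1}\rangle+\langle\Pi\varphi,\varphi_h^{q-1}\rangle+\langle\varphi,(I-\Pi)\varphi_h^{q-1}\rangle\\
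&\le Ch^sX^{(q-1)/q}+Cn^{-0.35}X^{1/2}+C/n .
\end{align*}
Thus $X\le C(h^{sq}+n^{-0.7})$. Now use (\ref{inverse}), the bound $\sup\|\hat\btheta-\tilde\btheta\|\le Ch^s$, and $(r+1)/q\ge3/4$. We obtain
\begin{equation}
E\|\hat\btheta(Z)-\btheta(Z)\|^{r+1}\le C\{h^{s(r+1)}+n^{-0.525}\}=o(n^{-1/2}).
\label{pilot}
\end{equation}

\medskip
\emph{The bias.} Let $f_y(z)=f(y;\btheta(z))$. Since $\hat\btheta'$ is bounded, Lemmas \ref{lem:basic}(a) and \ref{lem:tail} give
\[
|g_y|+|g_y'|+n\|(I-\Pi)g_y\|_2\le C(1+|y|)^C,\qquad |f_y|+|f_y'|\le Ce^{-y^2/C}.
\]
By (\ref{hermite}),
\[
E(Dg_Y)(U)=\int\sum_{l\le J}e^{l(\hat t-t)}\langle g_y,H_l\rangle\langle f_y,H_l\rangle\,dy,
\]
whereas $Eg_Y(Z)=\int\langle g_y,f_y\rangle\,dy$. By (\ref{tuning}) and the Cauchy--Schwarz inequality, these differ by at most
\[
\int\big\{2|\hat t-t|\,\|g_y'\|_2\|f_y'\|_2+\|(I-\Pi)g_y\|_2\|f_y\|_2\big\}dy=o(n^{-1/2}).
\]
Lemma \ref{lem:basic}(b) and (\ref{pilot}) show that $\tau(\hat\btheta)+Eg_Y(Z)=\tau(\btheta)+o(n^{-1/2})$. The conditional bias of $\tilde\tau$ is therefore $o(n^{-1/2})$.

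\medskip
\emph{The variance.} By convexity, $(e^{l\hat t}-1)^2\le(l/J)e^{2J\hat t}$ for $0\le l\le J$. Thus
\[
\|Dg_y-g_y\|_2^2\le J^{-1}e^{2J\hat t}\|g_y'\|_2^2+\|(I-\Pi)g_y\|_2^2=o(1)(1+|y|)^C .
\]
The conditional density of $Y$ given $U$ is at most $Ce^{-y^2/C}$, so $E\{(Dg_Y)(U)-g_Y(U)\}^2=o(1)$. Moreover,
\[
E\{g_Y(U)-\psi_r(Y;\btheta(Z))\}^2\le CE(U-Z)^2+CE\|\hat\btheta(Z)-\btheta(Z)\|^2=o(1).
\]
Write $\psi_i=\psi_r(Y_i;\btheta(Z_i))$, which has mean zero. We have shown that $\tilde\tau-\tau(\btheta)$ differs from the average of the $\psi_i$ over the fifth subsample by a term with conditional second moment $o(1/n)$.

\medskip
\emph{Conclusion.} The average of the $\psi_i$ over the fifth subsample and their average over the whole sample differ in mean square by $V_r(\btheta)(1/n_1-1/n)=o(1/n)$. Let $\bar\tau=\tau(\btheta)+n^{-1}\sum_{i=1}^n\psi_i$, and let $\bar\tau^*$ be its truncation as in Step 4. Since $\tau(\btheta)$ is bounded away from the endpoints,
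\[
E(\bar\tau^*-\bar\tau)^2\le CE\{\bar\tau-\tau(\btheta)\}^4=O(n^{-2}).
\]
We always have $|\hat\tau_r-\bar\tau^*|\le\min\{C,|\tilde\tau-\bar\tau|\}$, and the excluded events have probability $O(n^{-2})$. This proves (\ref{expansion}). The other assertions follow because the $\psi_i$ are independent and identically distributed with variance $V_r(\btheta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:average}}

We replace the observations one at a time, and control each replacement with two draws from a leave-one-out posterior. The use of such replicas is familiar from the statistical physics of inference; see, for example, \citet{barbier2019}.

Put $\delta^2=\{d\log n/(n\omega^2)\}^{1/2}$. Then
\begin{equation}
n\delta^2=o(d),\qquad \omega^2\delta^2/\log n\to\infty,\qquad \delta^2\le n^{-\eta}.
\label{delta}
\end{equation}
The prior is the distribution of
\[
\balpha=\big(\sqrt{1-\delta^2},\ \delta\zeta^T/\sqrt d,\ 0,\ldots,0\big)^T,\qquad \zeta\ \text{uniform on}\ \{-1,1\}^d .
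\]
Let $P_i$ be the distribution of the sample when the first $i$ observations use $g$ and the others use $\bar g$. Let $\mathcal D$ be the sample with observation $i$ removed. The joint distribution of $(\balpha,\mathcal D)$ is the same in the constructions of $P_i$ and $P_{i-1}$.

Draw $\balpha'$, with signs $\zeta'$, from the posterior given $\mathcal D$. Then $\balpha$ and $\balpha'$ are independent and identically distributed given $\mathcal D$. Let $\bx$ be a new predictor, and put $R(y,z)=g(y|z)-\bar g(y|z)$. The Cauchy--Schwarz inequality gives
\begin{align}
\|P_i-P_{i-1}\|_1&=\int E\big|E\{R(y,\balpha^T\bx)\,|\,\mathcal D,\bx\}\big|\,dy\notag\\
&\le\int\big[E\{R(y,\balpha^T\bx)R(y,\balpha'^T\bx)\}\big]^{1/2}dy .
\label{hybrid}
\end{align}

\medskip
\emph{The two draws are rarely close.} Fix a compact convex subset of $\Omega$ containing the range of $\vt(\cdot,\cdot)$. For a small fixed $\kappa>0$, Lemma \ref{lem:basic}(a) shows that $\int f(y;\vt_1)^{1+\kappa}f(y;\vt_2)^{-\kappa}dy$ is finite and smooth for $\vt_1,\vt_2$ in a neighborhood of this set. It is at least one, with equality on the diagonal. It is therefore at most $1+C\|\vt_1-\vt_2\|^2$ on the set.

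The maps $z\mapsto\vt(z,\omega z)$ and $z\mapsto\vt(z,\xi)$ are uniformly Lipschitz. Hence
\[
\int g(y|z)^{1+\kappa}g(y|z')^{-\kappa}dy\le1+C(z-z')^2,
\]
and the same holds for $\bar g$ by the joint convexity of $(x,x')\mapsto x^{1+\kappa}x'^{-\kappa}$.

Let $P^*$ be the distribution of $(\balpha,\mathcal D,\balpha')$ obtained by generating $\mathcal D$ with the fixed index $\balpha^*=(1,0,\ldots,0)^T$, while keeping the same prior for $\balpha$ and the same rule for drawing $\balpha'$ from $\mathcal D$. Since $\|\balpha-\balpha^*\|^2\le2\delta^2$, the likelihood ratio $\mathcal L$ of the actual distribution to $P^*$ satisfies $E^*\mathcal L^{1+\kappa}\le e^{Cn\delta^2}$. Under $P^*$, $\zeta$ is independent of $\zeta'$, so Hoeffding's inequality gives $P^*(\zeta^T\zeta'>d/2)\le e^{-d/8}$. By H\"older's inequality and (\ref{delta}),
\begin{equation}
P(\zeta^T\zeta'>d/2)\le\exp\Big(\frac{Cn\delta^2-\kappa d/8}{1+\kappa}\Big)\le e^{-d/C}.
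\label{close}
\end{equation}

\medskip
\emph{Otherwise the oscillation averages out.} Fix $\balpha,\balpha'$ with $\zeta^T\zeta'\le d/2$. Then $1-2\delta^2\le\balpha^T\balpha'\le1-\delta^2/2$. Given $\balpha'^T\bx$, the variable $\balpha^T\bx$ has the form $z_0+\sigma W$, with $W$ standard normal and $\delta^2/2\le\sigma^2\le4\delta^2$.

Expand $f(y;\vt(z,\xi))$ in a Fourier series in $\xi$. Its constant term is $\bar g(y|z)$, so
\[
R(y,z)=\sum_{l\ne0}R_l(y,z)e^{2\pi\mathrm il\omega z},\qquad |\partial_z^jR_l(y,z)|\le C_jl^{-2}e^{-y^2/C}.
\]
Expand each $R_l(y,\cdot)$ about $z_0$, with a Taylor remainder of order $N$. Since $|EW^je^{\mathrm ibW}|\le C_je^{-b^2/4}$, summation over $l$ gives, uniformly in $z_0$,
\[
|ER(y,z_0+\sigma W)|\le C_Ne^{-y^2/C}\big(e^{-\omega^2\delta^2}+\delta^N\big).
\]
For a fixed $N\ge8/\eta$, the right side is at most $Cn^{-4}e^{-y^2/C}$ by (\ref{delta}).

We also have $|R(y,z)|\le Ce^{-y^2/C}$. Together with (\ref{close}), this bounds (\ref{hybrid}) by $C(n^{-4}+e^{-d/C})^{1/2}\le Cn^{-2}$. Summing over $i$ gives $\|P_n-P_0\|_1\le C/n$. \qed

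\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:main}}

We first construct oscillations whose joint moments up to order $r$ can be varied freely.

\begin{lem}
\label{lem:moments}
For $\lambda=(\lambda_{il})_{i,l\ge0,\,1\le i+l\le r}$ near zero, there are functions $A_\lambda(\xi)$ and $B_\lambda(\xi)$, jointly smooth in $(\lambda,\xi)$ and of period one in $\xi$, such that
\begin{equation}
\int_0^1\frac{A_\lambda^iB_\lambda^l}{i!\,l!}\,d\xi=\int_0^1\frac{A_0^iB_0^l}{i!\,l!}\,d\xi+\lambda_{il},\qquad 1\le i+l\le r .
\label{moments}
\end{equation}
\end{lem}

\begin{proof}
Let $(A_0,B_0)$ be a smooth closed curve through all points of the grid $\{1,\ldots,r\}^2$. Consider the derivative of the vector of moments at this curve, in smooth periodic directions $(\dot A,\dot B)$. If it were not onto, there would be a nonconstant polynomial $Q$ of degree at most $r$ with
\[
\int_0^1\nabla Q(A_0,B_0)\cdot(\dot A,\dot B)\,d\xi=0
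\]
for every direction. Then $\nabla Q$ would vanish on the curve, and so on the grid. Its entries have degree at most $r-1$, so they would vanish identically, a contradiction. Choose finitely many directions on whose span the derivative is bijective, and apply the inverse function theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Convolution with a smooth compactly supported probability density approximates $\btheta_0$ in $\|\cdot\|_{(s)}$, and $V_r$ is continuous in this norm. We may therefore assume that $\btheta_0$ has bounded derivatives of all orders. Below, $\pi_j,m_j,v_j,w_{j,l},\phi_{j,l},\psi_r$ and $f$ are evaluated at $\btheta_0(z)$, and $V=V_r(\btheta_0)$.

\medskip
\emph{The family of curves.} First let $r\ge2$. Put
\[
d=\min\{p-1,\lfloor p_{n,r}\log n\rfloor\},\quad \Lambda=d/p_{n,r},\quad \omega=n^{1/(2rs)}\Lambda^{-1/4},\quad a=n^{-1/(2r)}\Lambda^{1/8}.
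\]
Then $\Lambda\to\infty$ and $\Lambda\le\log n$. Thus $d$ is in the range required by Theorem \ref{thm:average}, $\omega\to\infty$, and
\begin{equation}
d\omega^2/(n\log n)=\Lambda^{1/2}\to\infty,\qquad a\omega^s\to0,\qquad \sqrt n\,a^r\to\infty .
\label{scales}
\end{equation}
Fix $T>0$. For $|u|\le T$, let $\lambda_j(z)$ be the vector with entries
\[
\lambda_{j,il}(z)=\frac{u\,w_{j,i+2l}}{\sqrt n\,a^{i+l}\pi_j}\quad\text{if }i\le1,\qquad \lambda_{j,il}(z)=0\quad\text{if }i\ge2 .
\]
By (\ref{scales}), $\lambda_j$ and each of its $z$-derivatives tend to zero uniformly. Define $\vt_u(z,\xi)$ to have proportions, means and variances
\[
\pi_j+uw_{j,0}/\sqrt n,\qquad m_j+aA_{\lambda_j(z)}(\xi),\qquad v_j+2aB_{\lambda_j(z)}(\xi).
\]
The proportions sum to one by (\ref{w}). The curve $\btheta_{n,u}(z)=\vt_u(z,\omega z)$ satisfies
\[
\|\btheta_{n,u}-\btheta_0\|_{(s)}\le C(a\omega^s+n^{-1/2})\to0 .
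\]
Again by (\ref{w}),
\begin{equation}
\tau(\btheta_{n,u})=\tau(\btheta_0)+uV/\sqrt n .
\label{target}
\end{equation}
Theorem \ref{thm:average} applies to $\vt_u$, uniformly in $|u|\le T$. Let $\bar g_u$ be the corresponding averaged density.

For $r=1$, use the same definitions with $a=n^{-1/4}$, $A_\lambda\equiv\lambda_{10}$ and $B_\lambda\equiv\lambda_{01}$. Nothing then depends on $\xi$, and $\|\btheta_{n,u}-\btheta_0\|_{(s)}=O(n^{-1/2})$. In this case $\bar g_u$ is the actual conditional density, so Theorem \ref{thm:average} is not needed and $\balpha$ may be fixed.

\medskip
\emph{The information in the averaged model.} Put $\mathcal E_j=\exp\{-(y-m_j)^2/(3v_j)\}$. For $(A,B)$ in a fixed bounded set, let
\[
\Phi_j(A,B)=\phi(y|m_j+aA,v_j+2aB).
\]
Since $a\to0$, we have $\Phi_j=\phi_{j,0}+O(a\mathcal E_j)$ and $\Phi_j\ge\mathcal E_j^{9/5}/C$. The Taylor polynomial of $\Phi_j$ of degree $r$ is
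\[
\sum_{i+l\le r}a^{i+l}\frac{A^iB^l}{i!\,l!}\,\phi_{j,i+2l},
\]
and the gradient of the remainder with respect to $(A,B)$ is $O(a^{r+1}\mathcal E_j)$.

Each integer in $\{1,\ldots,2r\}$ has exactly one representation $i+2l$ with $i\in\{0,1\}$, and this representation has $i+l\le r$. Also, $\sqrt n\,\partial_u\lambda_j=O(a^{-r})$. It follows from (\ref{moments}) that
\[
\sqrt n\,\partial_u\int_0^1\Phi_j(A_{\lambda_j},B_{\lambda_j})\,d\xi=\frac1{\pi_j}\sum_{l=1}^{2r}w_{j,l}\phi_{j,l}+O(a\mathcal E_j).
\]
Adding the contribution of the proportions and using (\ref{psi}), we obtain
\[
\sqrt n\,\partial_u\bar g_u=\psi_rf+o(1)\sum_j\mathcal E_j,\qquad \bar g_u=f+o(1)\sum_j\mathcal E_j,
\]
uniformly in $(u,y,z)$. The lower bound on $\Phi_j$ gives $n(\partial_u\bar g_u)^2/\bar g_u\le C\sum_j\mathcal E_j^{1/5}$, which is integrable. By dominated convergence, the Fisher information about $u$ in $n$ observations from $\bar g_u$, with $\balpha$ known, satisfies
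\[
I_n(u)=nE\int\frac{\{\partial_u\bar g_u(y|Z)\}^2}{\bar g_u(y|Z)}\,dy\to V,
\]
uniformly in $|u|\le T$.

\medskip
\emph{The risk.} Give $u$ the prior density $T^{-1}\cos^2\{\pi u/(2T)\}$ on $[-T,T]$, independently of $\balpha$. Its Fisher information is $\pi^2/T^2$. The van Trees inequality \citep{gill1995} states that, in a regular one-parameter model with a smooth prior vanishing at the endpoints, the Bayes squared error is at least the reciprocal of the expected sample information plus the prior information. Applying it for each fixed $\balpha$ shows that every estimator $\hat u$ in the averaged model has
\begin{equation}
E(\hat u-u)^2\ge\{V+o(1)+\pi^2/T^2\}^{-1}.
\label{trees}
\end{equation}
Given any $\hat\tau$, let $\hat u$ be $\sqrt n\{\hat\tau-\tau(\btheta_0)\}/V$ truncated to $[-T,T]$. By (\ref{target}),
\[
n\{\hat\tau-\tau(\btheta_{n,u})\}^2\ge V^2(\hat u-u)^2 .
\]
The loss $(\hat u-u)^2$ is at most $4T^2$ and does not involve $\balpha$. By Theorem \ref{thm:average}, its Bayes expectation changes by $o(1)$ when the averaged model is replaced by the MSIM with curve $\btheta_{n,u}$. Hence (\ref{trees}) gives
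\[
\liminf_n\cR_n(\varepsilon)\ge\frac{V^2}{V+\pi^2/T^2}.
\]
Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $\cV_r$ is Lipschitz on compact convex subsets of $\Omega$. Under the conditions of (a), Theorems \ref{thm:upper} and \ref{thm:lower} therefore give
\[
V_r(\btheta_0)\le\liminf_n\cR_n(\varepsilon)\le\limsup_n\cR_n(\varepsilon)\le V_r(\btheta_0)+C\varepsilon .
\]
Their known-index statements give (b) in the same way.

For (c), if $\limsup\log p/\log n<1$, then $p/p_{n,r+1}\to0$ for some $r$, and Theorem \ref{thm:upper} applies. Otherwise there is a subsequence along which $p/p_{n,r}\to\infty$ for every $r$. The proof of Theorem \ref{thm:lower} applies along it, giving $\liminf\cR_n(\varepsilon)\ge\sup_rV_r(\btheta_0)$ on that subsequence. The supremum is infinite by Theorem \ref{thm:bounds}(a).
\end{proof}

\end{document}
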